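# Optimal exponential bounds for regression with NMAR responses and a follow-up subsample, with applications to classification

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of a regression function when a response in $[-1,1]$ is not missing at random (NMAR) and each nonrespondent is followed up with probability $p_n$. We determine how fast the probability that the integrated squared error exceeds a fixed level $t$ can decay. Let $q(X)$ be the conditional nonresponse probability. If $p_n\to0$, $np_n\to\infty$ and $0<t<Eq^2(X)$, the best bound valid for all distributions with a given $q$ and covariate law is $\exp\{-np_n(I(t)+o(1))\}$, where $I(t)$ is given by a water-filling formula. It is attained without a selection model, and it cannot be improved within a certain one-parameter logistic model. For a fixed follow-up fraction $p\le2/9$ and $0<t<1$, the best distribution-free bound is $(1-p+p\sqrt{1-t})^{n+o(n)}$, and the threshold $2/9$ is sharp. We also give a variational formula for every fixed $p$, a closed form for complete data, and the optimal exponent for randomized classifiers when $p_n\to0$.

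*MSC:* primary 62G08; secondary 62G20, 60F10.
*Keywords:* Regression; Missing data; Follow-up; Large deviations; Lower bound.

## 1. Introduction

When nonresponse depends on the missing value itself, a common remedy is to contact some nonrespondents again. This paper asks how much reliability such a follow-up can give a regression estimator.

Let $(X,Y)\in\mathbb R^d\times[-1,1]$, let $\mu$ be the law of $X$, and put $m(x)=E(Y\mid X=x)$. The error of an estimator $\hat m$ is
$$R(\hat m)=\int(\hat m-m)^2\,d\mu .$$
For responses in $[-L,L]$, the level $t$ in our regression results is replaced by $t/L^2$. Write $\Delta=0$ if $Y$ is missing and $\Delta=1$ otherwise. Let $(X_i,Y_i,\Delta_i)$, $i\le n$, be iid with law $P$, and let $\delta_i$ be iid Bernoulli$(p_n)$ variables independent of them. We observe $X_i,\Delta_i,\delta_i$, and we observe $Y_i$ if $\Delta_i=1$ or $\delta_i=1$.

Mojirsheibani and Khudaverdyan (2024) assume the selection model
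$$P\{\Delta=1\mid X=x,Y=y\}=\big[1+e^{g(x)}\varphi(y)\big]^{-1},\tag{1}$$
where $g$ is unspecified and $\varphi$ belongs to a totally bounded class $\mathcal F$. The case $\varphi(y)=e^{\gamma y}$ is the model of Kim and Yu (2011). They fit kernel estimators with bandwidth $h$ on $n_1$ observations. They then use follow-ups among the other $n_2$ observations to select $\varphi$ from a finite cover $\mathcal F_n$. Their Theorem 1 states that, under regularity conditions and for large $n$,
$$P\{R(\hat m)>t\}\le c_1|\mathcal F_n|\big(e^{-c_2n_2p_n^2t^2}+n_2e^{-c_3n_1h^dp_n^2t^2}\big).\tag{2}$$
Related bounds appear in Mojirsheibani et al. (2022). They descend from the complete-data inequality of Devroye and Krzyżak (1989).

An exponent of order $np_n$ is easy to obtain by applying a complete-data method to the units with $\delta_i=1$. Our aim is the exact optimal exponent over all estimators. We find it both for $p_n\to0$ and for fixed $p_n$. Restricting follow-up to part of the sample only removes information, so our lower bounds also cover the design behind (2).

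Large-deviation optimality has a long history, including Chernoff (1952) for tests and Kester and Kallenberg (1986) for consistent parametric estimators. Korostelev (1996) obtained exact minimax results for Gaussian regression with pointwise and uniform losses. Puhalskii and Spokoiny (1998) developed a general minimax theory, and our estimators follow their principle of protecting against all sufficiently likely parameter values. Beirlant et al. (2001) studied large deviations of divergences on growing partitions, and Louani and Ould Maouloud (2011) studied those of a given kernel regression estimator. To our knowledge, the optimal exponents below have not been determined before, even for complete data.

Section 2 gives the estimators and the regression results. Section 3 treats classification, Section 4 evaluates the formulas in an example, and Section 5 discusses their scope. Proofs are in the Appendix.

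## 2. Main results

### 2.1. The proposed estimators

Suppose $np_n\to\infty$. Let $\mathcal A_n$ consist of the dyadic cubes of side $2^{-j_n}$ in $[-j_n,j_n)^d$, together with the complement of their union. The integers $j_n\to\infty$ are chosen so that $|\mathcal A_n|=o(np_n)$.

Let a cell $A$ contain $n_A$ observations, of which $N_A$ are nonrespondents. With $0/0=0$, put
$$\hat\mu_A=\frac{n_A}{n},\quad \hat q_A=\frac{N_A}{n_A},\quad \hat\eta_A=\frac1{n_A}\sum_{X_i\in A}\Delta_iY_i,\quad z_A^\pm=\frac1{p_nN_A}\sum_{X_i\in A}(1-\Delta_i)\delta_i\frac{1\pm Y_i}2 .$$
Both of our estimators equal $\hat\eta_A+\hat q_A\hat r_A$ on $A$, where $\hat r_A$ estimates the mean response of the nonrespondents.

The first estimator, $\hat m^\circ$, uses
$$\hat r_A=\frac{z_A^+-z_A^-}{\max(1,\,z_A^++z_A^-)}.\tag{3}$$
It divides the sum of the follow-up responses by the larger of the actual and expected numbers of follow-ups.

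The second estimator, $\hat m^{(t)}$, is tuned to the level $t$. Define
$$\ell(x,y)=x\log(x/y)-x+y\ge0,\qquad D(z,r)=\ell\Big(z^+,\frac{1+r}2\Big)+\ell\Big(z^-,\frac{1-r}2\Big),$$
and, for $f:[-1,1]\to[0,\infty]$,
$$a[f]=\max\Big\{-1,\ \sup_{|r|\le1}\big(r-\sqrt{f(r)}\big)\Big\}.$$
Let $\hat\tau>0$ solve $\sum_A\hat\mu_A(\hat q_A^2-\hat\tau^2)_+=t$, with $\hat\tau=1$ if there is no positive solution. Put $c_A=\min(1,\hat\tau/\hat q_A)$ and
$$\hat r_A=a\big[(1-c_A)^2+2c_AD(z_A,\cdot)\big].\tag{4}$$
Neither estimator uses (1).

### 2.2. How small can the error probability be?

Define the exponent of a sequence of estimators by
$$\mathcal E_P(\hat m,t)=\liminf_{n\to\infty}\,-\frac1{np_n}\log P\{R(\hat m)>t\}.$$
In all lower bounds, estimators may be randomized and may depend on $t$ and on the list of candidate distributions.

Let $q(x)=P\{\Delta=0\mid X=x\}$. For $0<t<Eq^2(X)$, define $\tau>0$ and $I(t)$ by
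$$E\big(q^2(X)-\tau^2\big)_+=t,\qquad I(t)=E\big(q(X)-\tau\big)_+ .\tag{5}$$

**Theorem 1.** *Suppose $p_n\to0$ and $np_n\to\infty$, and fix $t>0$.*

*(i) For every $P$ with $Eq^2(X)>t$, whether or not (1) holds, $\mathcal E_P(\hat m^{(t)},t)\ge I(t)$.*

*(ii) Fix any $\mu$, any measurable $q:\mathbb R^d\to(0,1)$ with $Eq^2(X)>t$, and $\varepsilon>0$. There are $\gamma>0$ and two laws $P_\pm$ with this $\mu$ and $q$, satisfying (1) with a common $g$ and $\varphi_\pm(y)=e^{\pm\gamma(y-y^3)}$, such that every estimator has*
$$\min\{\mathcal E_{P_+}(\hat m,t),\ \mathcal E_{P_-}(\hat m,t)\}\le I(t)+\varepsilon .$$
*If $q$ is constant, one may take $\varphi_\pm(y)=e^{\pm\gamma y}$ instead.*

Thus $I(t)$ is the optimal worst-case exponent for every such pair $(\mu,q)$, and $\hat m^{(t)}$ attains it without knowing that pair. For constant $q$ it equals $q-\sqrt{q^2-t}$, with or without the Kim–Yu model. If $\sup q<1$, the response probabilities in part (ii) are bounded away from zero.

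The simpler estimator handles all levels at once.

**Theorem 2.** *Suppose $p_n\to0$ and $np_n\to\infty$. For every $P$ and every $t>0$,*
$$\mathcal E_P(\hat m^\circ,t)\ge\frac{t}{2\|q\|_\infty},$$
*where the norm is that of $L_\infty(\mu)$. For any $\mu$ and any $q$ with values in $(0,1)$, no estimator satisfies this with a constant smaller than $2$ for all $t$ and all laws in (1) having that $\mu$ and $q$.*

The Borel–Cantelli argument of Mojirsheibani and Khudaverdyan (2024) assumes $n_1h^dp_n^2/\log n\to\infty$. The next result gives the exact condition for such an argument to be possible.

**Corollary 1.** *Let $p_n\to0$. An estimator with $\sum_nP\{R(\hat m)>t\}<\infty$ for all $P$ and all $t>0$ exists if and only if*
$$\sum_ne^{-cnp_n}<\infty\quad\text{for every }c>0.$$
*The condition remains necessary when $P$ is restricted to the Kim–Yu model.*

In particular, $np_n/\log n\to\infty$ suffices.

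### 2.3. What changes for a fixed follow-up fraction?

Let $p_n=p\in(0,1]$. For $0<t<1$, the best distribution-free exponent is
$$\mathcal E^*(p,t)=\sup_{\hat m}\ \inf_P\ \liminf_{n\to\infty}\,-\frac1n\log P\{R(\hat m)>t\}.$$
Write $\mathrm{kl}(s,\alpha)=\ell(s,\alpha)+\ell(1-s,1-\alpha)$ and
$$H_s(r,r')=\sum_\pm\Big(\frac{1\pm r}2\Big)^s\Big(\frac{1\pm r'}2\Big)^{1-s}.$$
For $\theta=(s,\alpha,r,r')\in(0,1)^2\times[-1,1]^2$, put
$$v(\theta)=\alpha(1-\alpha)(r-r')^2,\qquad G_p(\theta)=e^{-\mathrm{kl}(s,\alpha)}\big(1-p+pH_s(r,r')\big).$$
Let $\Gamma_p(t)$ be the supremum of $\sum_j\lambda_jG_p(\theta_j)$ over finite probability vectors $(\lambda_j)$ and points $\theta_j$ with $\sum_j\lambda_jv(\theta_j)\ge t$.

**Theorem 3.** *Let $0<t<1$.*

*(i) For every $p\in(0,1]$, $\mathcal E^*(p,t)=-\log\Gamma_p(t)$, and an estimator depending on $p$ and $t$ attains this value. The value is unchanged if $P$ is restricted to (1) with any known positive $\varphi$.*

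*(ii) If $p\le2/9$, then $\mathcal E^*(p,t)=-\log\big(1-p+p\sqrt{1-t}\big)$.*

*(iii) If $p>2/9$, then $\mathcal E^*(p,t)$ is strictly smaller than the expression in (ii) for all sufficiently small $t$.*

*(iv) For complete data, $\mathcal E^*(1,t)=-\log\big((1+\sqrt{1-t})/2\big)$.*

**Remark 1.** The expression in (ii) is the Chernoff bound for testing $m\equiv\sqrt t$ against $m\equiv-\sqrt t$ when nobody responds initially. Up to $p=2/9$, estimating the entire function is exactly as hard as this test. This range includes the 15% follow-up rate considered by Kim and Yu (2011). Beyond $2/9$, harder families arise in which the covariate law varies together with $m$.

**Remark 2.** As $t\to0$, $\mathcal E^*(p,t)/p$ is asymptotic to $t/2$ for $p\le2/9$, but to $t/4$ for $p=1$. Informally, the covariates of unlabeled units reveal which regions are underrepresented among the labeled ones. A related gap between testing and multivariate estimation occurs for heavy-tailed means (Gupta et al., 2024).

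The main analytic step behind Theorems 1 and 3 is the following inequality.

**Proposition 1.** *If $0<p\le2/9$, then $G_p(\theta)\le1-p+p\sqrt{1-v(\theta)}$ for all $\theta$. In particular, taking $\alpha=s$,*
$$H_s(r,r')^2+s(1-s)(r-r')^2\le1.\tag{6}$$

At $s=1/2$, (6) is Le Cam's inequality for two-point laws, and as $s\to0$ it gives Pinsker's inequality. For related comparisons with total variation, see Gilardoni (2006) and Sason (2015). The example proving Theorem 3(iii) starts from a pair of laws that is extremal for Gilardoni's fourth-order inequality.

## 3. Applications to classification with missing labels

Code the two classes as $Y=\pm1$. A randomized classifier $b:\mathbb R^d\to[0,1]$ predicts $+1$ at $x$ with probability $b(x)$. Its misclassification probability exceeds the Bayes error by
$$R_c(b)=\int\{(1-b)\max(m,0)+b\max(-m,0)\}\,d\mu .$$
Define $\mathcal E^c_P$ like $\mathcal E_P$, with $R_c$ in place of $R$, and put $\nu=P\{\Delta=0\}$.

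**Theorem 4.** *Suppose $p_n\to0$ and $np_n\to\infty$, and fix $t>0$.*

*(i) There is a randomized classifier $\hat b$, depending on $t$, such that for every $P$ with $\nu>2t$,*
$$\mathcal E^c_P(\hat b,t)\ge\nu-\sqrt{\nu^2-4t^2}.$$

*(ii) Fix any $\mu$, any $q$ with values in $(0,1)$ and mean $\nu>2t$, and $\varepsilon>0$. There are two laws in the Kim–Yu model with this $\mu$ and $q$ such that every classifier has exponent at most $\nu-\sqrt{\nu^2-4t^2}+\varepsilon$ under one of them.*

*(iii) If $\mu$ is a point mass and classifiers must take values in $\{0,1\}$, then (ii) holds with $\nu-\sqrt{\nu^2-t^2}+\varepsilon$.*

Unlike (5), the classification exponent depends on $q$ only through its mean. By part (iii), no rule that thresholds a regression estimator attains it for all distributions.

## 4. A numerical example

The table evaluates the regression exponents at $t=0.05$ for three mechanisms, each with 50% nonresponse.

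| Law of $q(X)$ | Optimal exponent $I(t)$ | Guarantee for $\hat m^\circ$ |
|---|---|---|
| Constant at $0.5$ | 0.0528 | 0.0500 |
| Uniform on $\{0.2,0.8\}$ | 0.0326 | 0.0313 |
| Uniform on $(0,1)$ | 0.0299 | 0.0250 |

To reach the same exponential order of the optimal bound, the second mechanism needs about 62% more follow-ups than the first.

## 5. Discussion

The bound (2) can be replaced by $\exp\{-np_n(I(t)+o(1))\}$, with no bandwidth, covering number or selection model in the exponent. Theorem 1(ii) shows that no theorem covering all totally bounded classes $\mathcal F$ can go further, since a class with two members already forces this exponent.

These results concern a fixed level $t$ and do not give rates for the mean error. For a particular class $\mathcal F$ that omits our least favorable pairs, a larger exponent may be possible. Finally, the lower bound in Theorem 3 uses small initial response probabilities. We have not determined the exponent for fixed $p$ and a prescribed $q$.

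## Appendix. Proofs

### A.1. Proof of Proposition 1

Fix $0<s\le1/2$, and put $\sigma=1-2s$ and $\beta=s(1-s)=(1-\sigma^2)/4$. For $\rho>0$, let $M=1+\rho$, and define $x,y>0$ by
$$\mathrm{kl}(s,s+x)=\mathrm{kl}(s,s-y)=\log M.$$
Put $w=M(x+y)$ and $\psi=\min(\rho/3,1)$.

**Lemma 1.** *(a) $H_s(r,r')+w|r-r'|/2\le1+\rho$. (b) $w^2\ge\rho(\rho+2)-\sigma^2(2\rho+\psi^2)$.*

*Proof.* (a) The weighted arithmetic–geometric mean inequality gives
$$e^{-\mathrm{kl}(s,b)}u^su'^{\,1-s}\le bu+(1-b)u'\qquad(u,u'\ge0).$$
Take the better of $b=s+x$ and $b=s-y$. With $b_0$ their midpoint,
$$M^{-1}u^su'^{\,1-s}\le b_0u+(1-b_0)u'-\tfrac12(x+y)|u-u'|.$$
Now sum over $(u,u')=((1\pm r)/2,(1\pm r')/2)$.

(b) In this part, primes denote derivatives in $\rho$. Since $\partial_b\mathrm{kl}(s,b)=(b-s)/(b(1-b))$,
$$(Mx)'=\beta/x+\sigma,\qquad (My)'=\beta/y-\sigma.\tag{7}$$
Let $\omega=M(x-y)-\sigma\rho$. We claim that
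$$\omega\text{ is concave},\qquad \omega(0+)=0,\qquad 0\le\omega\le\sigma\psi.\tag{8}$$
If $\sigma=0$, then $\omega\equiv0$, so assume $\sigma>0$. Put $U=\beta/y-\beta/x$ and $\Pi=\beta^2/(xy)$. By (7), $\omega'=\sigma-U$ and
$$M\beta U'=U^2(\sigma-U)+\beta U-\Pi(3U-2\sigma).\tag{9}$$
The expansion $\mathrm{kl}(s,s+h)=h^2/(2\beta)-\sigma h^3/(3\beta^2)+O(h^4)$ gives $U(0+)=2\sigma/3$. As $\rho\to\infty$, we have $x\to1-s$ and $y\to s$, so $U\to\sigma$.

The right side of (9) is positive whenever $0<U\le2\sigma/3$. Hence $U>2\sigma/3$ for all $\rho>0$. Also $\Pi'<0$, because $x',y'>0$. At any zero of $U'$, differentiating (9) therefore gives
$$M\beta U''=-\Pi'(3U-2\sigma)>0.$$
So $U$ has no interior local maximum. Since $U>U(0+)$, it must be nondecreasing. It follows that $\omega$ is concave and $0\le\omega'\le\sigma/3$.

The equation for $y$ gives $(s-y)^s\le1/M$. Thus
$$\omega=\sigma+M\{(s-y)-(1-s-x)\}\le\sigma+M^{1-1/s}.$$
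The right side tends to $\sigma$ and $\omega$ is nondecreasing, so $\omega\le\sigma$. This proves (8).

By (7), the derivative of $(Mx)^2+(My)^2$ is $4\beta M+2\sigma(\omega+\sigma\rho)$. Also $w^2+(\omega+\sigma\rho)^2=2(Mx)^2+2(My)^2$. Integration yields
$$w^2=\rho(\rho+2)-2\sigma^2\rho-\omega^2+4\sigma\Big(\int_0^\rho\omega-\frac{\rho\,\omega(\rho)}2\Big).$$
By (8), the last term is nonnegative and $\omega^2\le\sigma^2\psi^2$. ∎

*Proof of Proposition 1.* Both sides are affine in $p$, and the inequality holds at $p=0$. It therefore suffices to take $p=2/9$. By the symmetry $(s,\alpha,r,r')\mapsto(1-s,1-\alpha,r',r)$, assume $s\le1/2$. Put
$$\zeta=e^{\mathrm{kl}(s,\alpha)}-1,\quad \sigma_0=|1-2\alpha|,\quad B=1-\sigma_0^2,\quad S=\sqrt{1-v(\theta)}.$$
We must show that
$$H_s(r,r')\le(1+\zeta)S+\tfrac72\zeta.\tag{10}$$
If $S=1$ then $H_s=1$, and if $S=0$ then $H_s=0$, so assume $0<S<1$. Define $\rho$ by $1+\rho-\frac72\zeta=(1+\zeta)/S$. Then $\rho>\frac92\zeta$. We will prove
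$$w^2\ge B\big\{(1+\rho-\tfrac72\zeta)^2-(1+\zeta)^2\big\}=B(1+\zeta)^2\frac{1-S^2}{S^2}.\tag{11}$$
Since $\sqrt B\,|r-r'|/2=\sqrt{1-S^2}$, inserting (11) in Lemma 1(a) gives (10).

The expression in braces equals $\rho(\rho+2)-\zeta Q$, where $Q=9+7\rho-\frac{45}4\zeta>0$. By Lemma 1(b), it suffices to prove
$$\sigma_0^2\rho(\rho+2)+B\zeta Q\ge\sigma^2(2\rho+\psi^2).\tag{12}$$
This is immediate if $\sigma_0\ge\sigma$. Otherwise put $k=(\sigma-\sigma_0)^2/(2B)$. For $u\ge\sigma_0$ we have $1-u^2\le B-(u-\sigma_0)^2$, so
$$\mathrm{kl}(s,\alpha)\ge\mathrm{kl}\Big(s,\frac{1-\sigma_0}2\Big)=\int_{\sigma_0}^\sigma\frac{\sigma-u}{1-u^2}\,du\ge\int_{\sigma_0}^\sigma(\sigma-u)\Big(\frac1B+\frac{(u-\sigma_0)^2}{B^2}\Big)du=k+\frac{k^2}3.$$
Hence $\zeta-k\ge\frac56k^2$.

Let $C=9+\frac{23}4\rho$. From $\rho\ge\frac92\zeta$ we get $Q\ge9(1+k)$ and $Q-C\ge-\frac{45}8\zeta$. Therefore
$$\zeta Q-kC=(\zeta-k)Q+k(Q-C)\ge9\big\{(\zeta-k)(1+k)-\tfrac58k^2-\tfrac58k(\zeta-k)\big\}\ge0.$$
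By this and Cauchy–Schwarz, the left side of (12) is at least
$$\sigma_0^2\rho(\rho+2)+(\sigma-\sigma_0)^2\frac C2\ \ge\ \sigma^2\Big(\frac1{\rho(\rho+2)}+\frac2C\Big)^{-1}=\sigma^2\Big(2\rho+\frac{\rho^2(7\rho+4)}{8\rho^2+39\rho+36}\Big).$$
The last fraction is at least $\rho^2/9$ for $\rho\le3$. It is increasing and equals $1$ at $\rho=3$. Thus it is at least $\psi^2$, which proves (12). ∎

### A.2. Two further lemmas

**Lemma 2.** *Suppose $f\ge0$ and $\alpha(1-\alpha)(r-r')^2\le\alpha f(r)+(1-\alpha)f(r')$ for all $\alpha\in(0,1)$ and $r,r'\in[-1,1]$. Then $a[f]\in[-1,1]$ and $(a[f]-r)^2\le f(r)$ for all $r$.*

*Proof.* Divide by $\alpha(1-\alpha)$ and take the infimum over $\alpha$. This gives $|r-r'|\le\sqrt{f(r)}+\sqrt{f(r')}$. Hence $r-\sqrt{f(r)}\le a[f]\le r+\sqrt{f(r)}$ for every $r$. The bound $|a[f]|\le1$ is clear. ∎

Write $\mathrm{KL}$ for relative entropy.

**Lemma 3.** *Let $\bar V$ be the average of $n$ iid random probability vectors with $N\ge2$ coordinates. For $0<\lambda<1$,*
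$$P\{n\,\mathrm{KL}(\bar V\|E\bar V)>u\}\le(1-\lambda)^{-(N-1)}e^{-\lambda u}.$$

*Proof.* When $n\bar V$ is multinomial, Agrawal (2020) proves $E\exp\{\lambda n\,\mathrm{KL}(\bar V\|E\bar V)\}\le(1-\lambda)^{-(N-1)}$. In general, round each vector independently to a random vertex of the simplex with that conditional mean. The function $z\mapsto\exp\{\lambda n\,\mathrm{KL}(z\|E\bar V)\}$ is convex, so Jensen's inequality gives the same moment bound. Apply Markov's inequality. ∎

We also use the identity
$$\alpha\ell(x,u)+(1-\alpha)\ell(x,u')=\ell(x,u^\alpha u'^{\,1-\alpha})+\alpha u+(1-\alpha)u'-u^\alpha u'^{\,1-\alpha},$$
which implies
$$\alpha D(z,r)+(1-\alpha)D(z,r')\ge1-H_\alpha(r,r').\tag{13}$$

### A.3. Attainability in Theorems 1, 2 and 4

Associate with each observation the probability vector whose five coordinates for cell $A$ are $1\{X\in A\}$ times
$$\Delta\frac{1\pm Y}2,\qquad(1-\Delta)\delta\frac{1\pm Y}2,\qquad(1-\Delta)(1-\delta).$$
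For $J>0$, let $\Omega_n=\{\mathrm{KL}(\bar V\|E\bar V)\le p_nJ\}$. Since $|\mathcal A_n|=o(np_n)$, Lemma 3 with $\lambda\uparrow1$ gives
$$\liminf_n-(np_n)^{-1}\log P(\Omega_n^c)\ge J.$$
So the exponent is at least $J$ if the loss is at most $t$ on $\Omega_n$ for all large $n$. We work on $\Omega_n$, and every $o(1)$ term is bounded by a nonrandom null sequence.

Let $q_A$ and $\eta_A$ be the means of $1-\Delta$ and $\Delta Y$ given $X\in A$. Let $r_A$ be the mean of $Y$ given $X\in A$ and $\Delta=0$. Means conditional on null events are set to zero. Apply the chain rule for relative entropy, conditioning on the cell and on $\Delta$, and discard all the nonnegative terms except those for follow-ups. This gives
$$\sum_A\hat\mu_A\hat q_AD(z_A,r_A)\le J.\tag{14}$$
Pinsker's inequality gives $\|\bar V-E\bar V\|_1\le\sqrt{2p_nJ}\to0$. Hence
$$\sum_A|\hat\mu_A-\mu(A)|+\sum_A\mu(A)\big(|\hat q_A-q_A|+|\hat\eta_A-\eta_A|\big)=o(1).$$
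By martingale convergence, the step functions with values $q_A$ and $\eta_A+q_Ar_A$ converge in $L_1(\mu)$ to $q$ and $m$. Therefore the step function with values $\hat\eta_A+\hat q_Ar_A$ is within $o(1)$ of $m$ in $L_1(\mu)$. As all terms are bounded,
$$R(\hat m)=\sum_A\hat\mu_A\hat q_A^2(\hat r_A-r_A)^2+o(1),\qquad\sum_A\hat\mu_AF(\hat q_A)=EF(q(X))+o(1).\tag{15}$$
The second relation is uniform over functions $F$ with bounded supremum and Lipschitz norms.

*Theorem 1(i).* Let $f=(1-c)^2+2cD(z,\cdot)$. By (13) and (6),
$$\alpha f(r)+(1-\alpha)f(r')\ge1+c^2-2cH_\alpha\ge1-H_\alpha^2\ge\alpha(1-\alpha)(r-r')^2.$$
Lemma 2 then shows that (4) satisfies
$$\hat q_A^2(\hat r_A-r_A)^2\le(\hat q_A-\hat\tau)_+^2+2\hat\tau\hat q_AD(z_A,r_A).$$
The function $u\mapsto E(q^2-u^2)_+$ is strictly decreasing near $\tau$, so (15) gives $\hat\tau=\tau+o(1)$. By (14), (15) and (5),
$$R(\hat m^{(t)})\le E(q-\tau)_+^2+2\tau J+o(1)=t-2\tau\{I(t)-J\}+o(1).$$
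For any $J<I(t)$, this is eventually below $t$. ∎

*The bound in Theorem 2.* We first show that the value $a$ given by (3) satisfies
$$(a-r)^2\le2D(z,r)\quad\text{for all }r\in[-1,1].\tag{16}$$
If $u=z^++z^->1$, then $D(z,r)=\ell(u,1)+uD(z/u,r)\ge D(z/u,r)$. So assume $u\le1$, in which case $a=z^+-z^-$.

Let $h=a-r\neq0$, $W=\cosh h+r\sinh h$ and $\kappa=(\log W)_+$. Apply $\ell(x,y)\ge\lambda x-y(e^\lambda-1)$ with $\lambda=\pm h-\kappa$ to get
$$D(z,r)\ge ha-\kappa+1-e^{-\kappa}W.$$
If $W\ge1$, the right side is $ha-\log W$, and $\log W\le rh+h^2/2$ by Hoeffding's lemma. If $W<1$, it is $ha-(W-1)$, and
$$W-1=\frac{\sinh h}h\big(rh+h\tanh(h/2)\big)\le rh+h\tanh(h/2)\le rh+\frac{h^2}2,$$
because the factor in parentheses is negative. Both cases give (16).

Now (14)–(16) yield
$$R(\hat m^\circ)\le2\|q\|_\infty J+4\sum_A\hat\mu_A(\hat q_A-\|q\|_\infty)_++o(1)=2\|q\|_\infty J+o(1).\qquad∎$$

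*Theorem 4(i).* Let $\hat\nu=\sum_A\hat\mu_A\hat q_A$ and $\hat c=(1-4t^2/\hat\nu^2)^{1/2}$, with $\hat c=1/2$ if $\hat\nu\le2t$. In cell $A$, put
$$T(r)=\hat\eta_A+\hat q_Ar,\qquad f(r)=\hat q_A\,\frac{1-\hat c+\hat cD(z_A,r)}{2\sqrt{1-\hat c^2}}.$$
Using (13), the inequality $1-cH\ge\sqrt{(1-c^2)(1-H^2)}$, and (6), we get
$$\alpha f(r)+(1-\alpha)f(r')\ge\tfrac12\hat q_A\sqrt{1-H_\alpha^2}\ge\alpha(1-\alpha)|T(r)-T(r')|.$$
If $T(r)=u>0$ and $T(r')=-u'<0$, the choice $\alpha=u'/(u+u')$ gives $f(r)/u+f(r')/u'\ge1$. Define the classifier on $A$ by
$$\hat b_A=\min\Big\{1,\inf_{r':\,T(r')<0}\frac{f(r')}{|T(r')|}\Big\}.$$
It follows that $(1-\hat b_A)\max(T(r),0)+\hat b_A\max(-T(r),0)\le f(r)$ for every $r$. Take $r=r_A$ and sum as in (15). With $c=(1-4t^2/\nu^2)^{1/2}$,
$$R_c(\hat b)\le\frac{(1-c)\nu+cJ}{2\sqrt{1-c^2}}+o(1).$$
The fraction is below $t$ exactly when $J<\nu(1-c)$. ∎

### A.4. The converses for $p_n\to0$

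Let $u:\mathbb R^d\to[0,u_0]$ with $u_0<1$, and let $y:\mathbb R^d\to(0,1]$. Under $P_\pm$, let $X\sim\mu$ and $P\{\Delta=0\mid X\}=q(X)$. Set $Y=y(X)\xi$, where $\xi\in\{-1,1\}$ and
$$E(\xi\mid X,\Delta=1)=0,\qquad E(\xi\mid X,\Delta=0)=\pm u(X).$$
The regression functions are $\pm quy$. The odds of nonresponse given $(X,Y)$ are
$$\frac q{1-q}(1\pm u\xi)=\frac{q\sqrt{1-u^2}}{1-q}\exp\{\pm\xi\operatorname{artanh}u\}.\tag{17}$$

The two laws of a single observed record have Hellinger affinity $1-p_nJ_u$, where $J_u=E[q(1-\sqrt{1-u^2})]$. Let $P^*$ be their normalized geometric mean. The log-likelihood ratio of the sample is
$$\Lambda=2\sum_i(1-\Delta_i)\delta_i\xi_i\operatorname{artanh}u(X_i).$$
Under $P^*$ its terms are iid, symmetric and bounded, and each is nonzero with probability at most $p_n$. Thus $E^*|\Lambda|\le2C\sqrt{np_n}$, where $C=\operatorname{artanh}u_0$.

Suppose events $B_+$ and $B_-$ cover the sample space. Their probabilities sum to at least the integral of the smaller likelihood. Jensen's inequality then gives, for every $n$,
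$$P_+(B_+)+P_-(B_-)\ge(1-p_nJ_u)^nE^*e^{-|\Lambda|/2}\ge(1-p_nJ_u)^ne^{-C\sqrt{np_n}}.\tag{18}$$
If $p_n\to0$ and $np_n\to\infty$, one of the two exponents is therefore at most $J_u$. Independent randomization is handled by conditioning on it.

*Theorem 1(ii).* Choose $0<\tau'<\tau$ with $E(q-\tau')_+\le I(t)+\varepsilon$, and put $u^2=(1-\tau'^2/q^2)_+$. Then $J_u=E(q-\tau')_+$ and $Eq^2u^2>t$.

For large $\gamma$, let $y(x)\in[3^{-1/2},1]$ solve $\gamma(y-y^3)=\operatorname{artanh}u(x)$. Since $y\to1$ uniformly as $\gamma\to\infty$, we can fix $\gamma$ with $Eq^2u^2y^2>t$. By (17), $P_\pm$ satisfy (1) as claimed. If $q$ is constant, take $y\equiv1$ and $\gamma=\operatorname{artanh}u$ instead.

For any estimate, the errors under $P_+$ and $P_-$ sum to at least $2Eq^2u^2y^2>2t$. So the two events $\{R>t\}$ cover the sample space, and (18) applies. ∎

*Optimality in Theorem 2.* By (5), $I(t)\le t/(2\tau)$, and $\tau\to\|q\|_\infty$ as $t\to0$. Apply Theorem 1(ii). ∎

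*Corollary 1.* The stated condition implies $np_n\to\infty$, so sufficiency follows from Theorem 2. For necessity, fix $c>0$. Take $q\equiv1/2$, $y\equiv1$, a constant $u\in(0,1)$ with $u^2\le c/2$, and $t<u^2/4$. Then $J_u\le u^2/2$, and the right side of (18) is at least
$$\exp\{-np_nu^2-C\sqrt{np_n}\}\ge e^{-C^2/(2c)}e^{-cnp_n}.$$
Sum over $n$. ∎

*Theorem 4(ii) and (iii).* Take $y\equiv1$ and $u$ constant, so that (17) is a Kim–Yu model and $J_u=\nu(1-\sqrt{1-u^2})$. The two excess risks of any classifier sum to $\nu u$. Taking $u$ slightly above $2t/\nu$ in (18) proves (ii). In case (iii), one of the two excess risks equals $\nu u$, so we may take $u$ slightly above $t/\nu$. ∎

### A.5. Proof of Theorem 3

**Step 1: evaluating $\Gamma_p$.** The function $\Gamma_p$ is concave and nonincreasing on $[0,1]$, with $\Gamma_p(0)=1$. In particular, it is continuous on $(0,1)$. The choice $s=\alpha=1/2$, $r=-r'=\sqrt t$ gives
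$$\Gamma_p(t)\ge1-p+p\sqrt{1-t}.$$
For $p\le2/9$, Proposition 1 and Jensen's inequality give equality. Since $G_p$ is nonincreasing in $p$, it also follows that $\Gamma_p(t)<1$ for all $p,t>0$.

Next take $s=1/5$, $\alpha=1/5+6ph^2/5$, $r=2h$ and $r'=-3h$. Up to terms $O(h^6)$,
$$H_s=1-2h^2-3h^4,\qquad\mathrm{kl}(s,\alpha)=\tfrac92p^2h^4,\qquad v=4h^2+18ph^4.$$
Consequently
$$G_p-\big(1-p+p\sqrt{1-v}\big)=p\big(\tfrac92p-1\big)h^4+O(h^6).$$
If $p>2/9$, this is positive for small $h>0$, and $v$ ranges over all small positive values.

For $p=1$, take $r=1$ and $\alpha=(1+\sqrt{1-t})/2$. Let $s\to1$ and then $r'\to-1$. We get $G_1\to\alpha$ and $v\to t$, so $\Gamma_1(t)\ge(1+\sqrt{1-t})/2$.

For the reverse bound, take any $\theta$ with $H_s>0$. Let $\pi,\pi'$ be the laws on $\{-1,1\}$ with means $r,r'$, and let $z=\pi^s\pi'^{\,1-s}/H_s$. Put $K=\mathrm{KL}(z\|\pi)$ and $K'=\mathrm{KL}(z\|\pi')$. Two uses of Jensen's inequality give
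$$G_1=e^{-\mathrm{kl}(s,\alpha)-sK-(1-s)K'}\le\alpha e^{-K}+(1-\alpha)e^{-K'}\le\alpha\langle\sqrt z,\sqrt\pi\rangle^2+(1-\alpha)\langle\sqrt z,\sqrt{\pi'}\rangle^2.$$
The last expression is a quadratic form at the unit vector $\sqrt z\in\mathbb R^2$. Its matrix has trace $1$ and, by (6), determinant $\alpha(1-\alpha)(1-H_{1/2}^2)\ge v/4$. Thus $G_1\le(1+\sqrt{1-v})/2$, and concavity gives the same bound for $\Gamma_1$.

Parts (ii)–(iv) now follow from part (i), which we prove next.

**Step 2: attainability.** Since $\Gamma_p(t)<\Gamma_p(0)$, a supporting line at $t$ has negative slope. Hence there is $\kappa>0$ such that
$$v(\theta)\le t+\kappa\{\Gamma_p(t)-G_p(\theta)\}\quad\text{for all }\theta.\tag{19}$$
Let $\pi_r=(1-p,\ p(1+r)/2,\ p(1-r)/2)$. For a probability vector $z$, with first coordinate zero if $p=1$, define
$$f_z(r)=t+\kappa\{\Gamma_p(t)-e^{-\mathrm{KL}(z\|\pi_r)}\}.$$
Taking $v=0$ and $G_p=1$ in (19) shows that $f_z\ge0$.

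Given $\alpha$ and $|r|,|r'|<1$, put $K=\mathrm{KL}(z\|\pi_r)$ and $K'=\mathrm{KL}(z\|\pi_{r'})$. Choose $s=\alpha e^{-K}/\{\alpha e^{-K}+(1-\alpha)e^{-K'}\}$. Then
$$\alpha e^{-K}+(1-\alpha)e^{-K'}=e^{-\mathrm{kl}(s,\alpha)-sK-(1-s)K'}\le G_p(s,\alpha,r,r'),$$
by Jensen's inequality. By (19), and by continuity at $r,r'=\pm1$, $f_z$ satisfies the hypothesis of Lemma 2.

In this step, let $z_A$ be the cell average of $(1-\delta_i,\ \delta_i(1+Y_i)/2,\ \delta_i(1-Y_i)/2)$, with $z_A=\pi_0$ in empty cells. Set $\hat m=a[f_{z_A}]$ on $A$. Let $m_A=E(Y\mid X\in A)$, and let $\mathcal K$ be the relative entropy of $(\hat\mu_Az_A)_A$ from its mean $(\mu(A)\pi_{m_A})_A$. Jensen's inequality with weights $\hat\mu_A$ gives
$$\sum_A\mu(A)e^{-\mathrm{KL}(z_A\|\pi_{m_A})}\ge e^{-\mathcal K}.$$
By Lemma 2 and martingale convergence,
$$R(\hat m)\le t+\kappa\{\Gamma_p(t)-e^{-\mathcal K}\}+o(1).$$
For any $J<-\log\Gamma_p(t)$ and large $n$, the event $R(\hat m)>t$ thus implies $\mathcal K>J$. Lemma 3 shows that the exponent is at least $J$.

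**Step 3: the converse.** Fix $\varepsilon>0$. By continuity of $\Gamma_p$, there is a finite mixture with positive weights such that
$$\sum_j\lambda_jv(\theta_j)>t,\qquad\bar G:=\sum_j\lambda_jG_p(\theta_j)>e^{-\varepsilon}\Gamma_p(t).$$
After a small perturbation, $|r_j|,|r_j'|<1$ and $s_j=k_j/N$ for integers $0<k_j<N$.

Take disjoint unit cubes $C_{j,i}$, $i\in\mathbb Z_N$. For $l\in\mathbb Z_N$, define $P_l$ with $Y\in\{-1,1\}$ and $X$ uniform within each cube, as follows:

- If $i-l\in\{1,\dots,k_j\}$, the cube $C_{j,i}$ has mass $\lambda_j\alpha_j/k_j$, and $m=r_j$ on it.
- Otherwise it has mass $\lambda_j(1-\alpha_j)/(N-k_j)$, and $m=r'_j$ on it.

Generate $\Delta$ from (1) with the given $\varphi$ and a constant $g$ so large that $P\{\Delta=0\mid X,Y\}\ge e^{-\varepsilon}$. Writing $R_l$ for the error under $P_l$, every function $f$ satisfies
$$\frac1N\sum_lR_l(f)=\sum_{j,i}\frac{\lambda_j}N\int_{C_{j,i}}\{\alpha_j(f-r_j)^2+(1-\alpha_j)(f-r_j')^2\}\,dx\ge\sum_j\lambda_jv(\theta_j)>t.$$
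So the events $\{R_l(\hat m)>t\}$ cover the sample space.

Let $Q_l$ be the law of $(X,\delta,\delta Y)$ under $P_l$. If every $\Delta_i=0$, these triples are the entire data. Restricting to that event gives
$$\sum_lP_l\{R_l(\hat m)>t\}\ge e^{-n\varepsilon}\int\min_l dQ_l^n.$$
On $C_{j,i}$, the geometric mean of the $N$ densities of the $Q_l$ is
$$\frac{\lambda_j}N\,e^{-\mathrm{kl}(s_j,\alpha_j)}\,\pi_{r_j}^{s_j}\pi_{r_j'}^{1-s_j}.$$
Its total mass is $\bar G$. Let $Q^*$ be its normalization. The numbers $\mathrm{KL}(Q^*\|Q_l)$ average to $-\log\bar G$, and they are equal by cyclic symmetry. By the law of large numbers under $Q^*$,
$$\int\min_ldQ_l^n\ge\tfrac12(e^{-\varepsilon}\bar G)^n$$
for large $n$. Therefore at least one of the finitely many fixed laws $P_l$ has exponent at most $-\log\Gamma_p(t)+3\varepsilon$. Letting $\varepsilon\to0$ completes the proof. ∎
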